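# Constant-Rate MCA Is Asymptotically Optimal in Subquadratic Memory for Tracking a Drifting Gaussian Spike

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neural algorithms for minor component analysis (MCA) store one weight vector and use a constant learning rate to follow a moving eigenvector. We ask whether any algorithm with much less memory than a covariance matrix can do better. The inputs are $n$-dimensional Gaussian vectors whose covariance has one eigenvalue $\lambda\in(0,1)$ and all other eigenvalues equal to 1. The minor eigenvector is the direction of a Gaussian autoregressive process with correlation time $n/\delta$. For fixed $\lambda$ and $\delta>0$, we prove that the least time-averaged squared sine error of one-pass algorithms with $o(n^2)$ bits of memory is, as $n\to\infty$,
$$\min\Big\{1,\ \frac{\delta+\sqrt{\delta^2+2\delta\lambda}}{1-\lambda}\Big\}.$$
The lower bound allows unlimited computation. The stochastic algorithm of Gao, Ye, Li and Xia attains it with an explicit constant learning rate, from every nonzero initial weight. Thus, in this model, tracking in subquadratic memory is possible exactly when $\delta<(1-\lambda)^2/2$. With $O(n^2)$ bits it remains possible on an interval beyond this threshold.

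*Keywords:* minor component analysis, constant learning rate, eigenvector tracking, memory lower bound

## 1. Introduction

Minor component analysis (MCA) estimates the direction in which a data stream has least variance. It is used for fitting surfaces [2] and for locating frequencies and sources [3]. The direction often moves, and tracking methods then divide into those that maintain a full matrix and those that maintain a few vectors [4]. Neural MCA rules belong to the second group. One of them is the GM algorithm, which Gao, Ye, Li and Xia [1] derived from the generalized eigen-decomposition of the pencil $(I,A)$.

A rule that is to keep adapting needs a learning rate that does not vanish. The resulting stochastic discrete-time (SDT) system is usually studied through a deterministic discrete-time (DDT) system, in which samples are replaced by their covariance [5,6]. This is how global convergence is analyzed in [1]. The DDT system contains no sampling noise, so it cannot tell how accurate the rule is, which rate is best, or whether another small-memory algorithm would be more accurate.

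Within restricted families of rules, such questions have a long history. The balance between noise and lag goes back to the LMS filter [7]. Statistical physicists optimized single-vector rules for drifting perceptrons [8] and for unsupervised learning [9]. The high-dimensional dynamics of Oja's rule were obtained in [10,11], on finite time intervals. For changing covariances, [12] gives minimax bounds on the order of the error.

For arbitrary algorithms, memory lower bounds are known for discrete learning [13], regression and null vectors [14,15,16], and several planted estimation and detection problems [17,18,19]. These concern a fixed target and bound the order of the resources required. To our knowledge, the exact best error of an eigenvector tracker under a memory constraint has not been determined.

We determine it for Gaussian inputs with one drifting minor direction and an otherwise flat spectrum, in the limit of large dimension. There are three results.

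1. Theorem 1 gives the long-run error of the stochastic GM algorithm itself, from every nonzero initial weight. Its limiting drift is the one familiar from Oja's rule [10,11].
2. Theorem 2, the main result, shows that no algorithm with $o(n^2)$ bits has asymptotically smaller time-averaged error than GM at its best constant rate. This covers momentum, averaging, adaptive rates, mini-batches and sketches whenever they fit in that memory.
3. Theorem 3 shows that the memory restriction is necessary.

The lower bound balances the information gained from samples against the information lost to drift. Such balances are known for unconstrained filters [20]. The new step is a sharp bound on the gain: a small memory can retain, to first order, only as much as one Hebbian update provides. The proof uses an entropy counterpart of the high-moment method of [13,14]. It also uses weak Gaussian side information to regularize a posterior, as in [21,22].

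Section 2 describes the model and the algorithm, and Section 3 proves the matching bounds. Section 4 compares learning rates and memory sizes. Section 5 concludes, and the longer proofs are in the Appendix.

## 2. The Algorithm

Fix $\lambda\in(0,1)$ and $\delta\ge0$, and put $\gamma=1-\lambda$. Let $\xi(0),\nu(0),\nu(1),\dots$ be independent $N(0,I_n)$ vectors, and define
$$\xi(k+1)=e^{-\delta/n}\xi(k)+\sqrt{1-e^{-2\delta/n}}\,\nu(k),\qquad \phi(k)=\frac{\xi(k)}{\|\xi(k)\|}.\tag{1}$$
Given this path, the inputs are independent, with
$$x(k)\sim N(0,A(k)),\qquad A(k)=I-\gamma\,\phi(k)\phi(k)^T.\tag{2}$$
So $\phi(k)$ is the minor eigenvector and $\lambda$ is its eigenvalue. When $\delta=0$ the covariance is fixed, as in [1].

An *$S$-bit tracker* has a state $M(k)\in\{0,1\}^S$ and a random seed $\omega$ independent of the path and the inputs. The initial state is a function of $\omega$. The next state is any measurable function of $(k,M(k),x(k),\omega)$. The output $u(k)$ is a unit vector depending measurably on $(k,M(k),\omega)$. The tracker may know $\lambda$ and $\delta$, and neither the seed nor the computation within a step counts as memory. Its error over $K$ steps is
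$$R_K=\frac1K\sum_{k=0}^{K-1}E\big[1-(u(k)^T\phi(k))^2\big].\tag{3}$$
A random guess has error $1-1/n$.

The GM algorithm for one component, equation (8) of [1] with $j=1$, is
$$w(k+1)=w+\eta\Big(\frac{2w}{\|w\|^2}-xx^Tw-\frac{(w^Tx)^2}{\|w\|^2}\,w\Big).\tag{4}$$
Here $w=w(k)$ and $x=x(k)$, and the output is $u=w/\|w\|$. With $p=\|w\|^{-2}$, $y=u^Tx$ and $x_\perp=x-yu$, it becomes
$$w(k+1)=\|w\|\big[(1+2\eta(p-y^2))u-\eta y\,x_\perp\big].\tag{5}$$

For $0<\tau<2$, define
$$R(\tau)=\min\Big\{1,\frac{2\delta+\lambda\tau^2}{\gamma\tau(2-\tau)}\Big\}.\tag{6}$$
For $\delta>0$, the minimum of $R(\tau)$ and a minimizer are
$$R_*=\min\Big\{1,\frac{\delta+\sqrt{\delta^2+2\delta\lambda}}{\gamma}\Big\},\qquad \tau_*=\frac{2\delta}{\delta+\sqrt{\delta^2+2\delta\lambda}}.\tag{7}$$
Indeed, the least value $r$ of the fraction in (6) is the one for which $(\lambda+\gamma r)\tau^2-2\gamma r\tau+2\delta$ has a double root. This means
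$$\gamma^2r^2=2\delta(\lambda+\gamma r).\tag{8}$$
In particular, $R_*<1$ exactly when $\delta<\gamma^2/2$.

**Remark 1.** To obtain a finite-memory tracker, clip $\|w\|^2$ to $[n^{-1/2},n]$ by rescaling, then round each coordinate to a multiple of $n^{-5}$. Do this initially and after every step. This *rounded GM algorithm* uses $O(n\log n)$ bits.

## 3. Theoretical Analysis

Logarithms are natural. The letter $C$ denotes positive constants depending only on $\lambda$, $\delta$ and, where relevant, $\tau$.

We begin with (4), assuming $n\eta\to\tau\in(0,2)$. The analysis has three steps. We show that the weight norm rarely affects the direction, compute the drift of the overlap, and rule out a long stay near zero overlap.

**Lemma 1.** For large $n$ and every fixed $w(0)\ne0$, algorithm (4) satisfies
$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\Pr\big(p(k)>\sqrt n\big)\le Cn^{-1/2}.$$

*Proof.* See the Appendix.

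At time $k$, write
$$c=u^T\phi,\qquad z=\frac{u^T\xi}{\sqrt n},\qquad \tau_k=\frac{n\eta}{1+2\eta p},$$
and let
$$F_\tau(q)=\tau\gamma(1-q)-\tfrac12\tau^2(1-\gamma q)-\delta.$$

**Lemma 2.** Let $f$ be a fixed polynomial, or let $f(z)=\log(z^2+L/n)$ with fixed $L\ge1$. For GM and rounded GM, uniformly in $k$ and $w(0)$,
$$nE\big[f(z(k+1))-f(z(k))\big]=E\Big[zf'(z)F_{\tau_k}(c^2)+\frac{\sigma_k^2}{2n}f''(z)\Big]+o(1).\tag{9}$$
The random variable $\sigma_k^2$ does not depend on $f$, and
$$\tau_k^2\lambda^2(1-c^2)\frac{\|\xi\|^2}{n}\le\sigma_k^2\le C\Big(1+\frac{\|\xi\|^2}n\Big).$$

*Proof.* See the Appendix.

**Theorem 1.** In model (1)–(2), let $0<\lambda<1$, $\delta\ge0$ and $n\eta\to\tau\in(0,2)$. For every choice of nonzero initial weights, GM and rounded GM satisfy
$$\lim_{n\to\infty}\limsup_{K\to\infty}|R_K-R(\tau)|=0.$$

*Proof.* We have $F_\tau(q)=\kappa(q_\tau-q)$, where
$$\kappa=\gamma\tau(1-\tau/2)>0,\qquad q_\tau=1-\frac{2\delta+\lambda\tau^2}{\gamma\tau(2-\tau)}.$$
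Take any sequence $K=K_n$ growing sufficiently fast, and let $k$ be uniform on $\{0,\dots,K-1\}$. It suffices to show that $c^2\to\max(q_\tau,0)$ in probability.

We have $\tau_k\to\tau$ in probability, by Lemma 1 for GM and by clipping for rounded GM. Also $\|\xi\|^2/n\to1$ in probability, with bounded moments of all orders. For fixed $n$, $Ef(z(k))$ is bounded in $k$, so the time average of the left side of (9) vanishes as $K\to\infty$. Hence the expectation on the right, taken at the random time, tends to zero.

The choice $f(z)=(z^2-q_\tau)^2$ gives
$$E\big[c^2(c^2-q_\tau)^2\big]\to0.$$
This settles the case $q_\tau\le0$. If $q_\tau>0$, it shows that $c^2$ concentrates on $\{0,q_\tau\}$.

In that case take $f(z)=\log(z^2+L/n)$ and put $\zeta=nz^2/L$. The integrand in (9) is
$$2F_{\tau_k}(c^2)\frac{\zeta}{1+\zeta}+\frac{\sigma_k^2}{L}\frac{1-\zeta}{(1+\zeta)^2}.\tag{10}$$
It is uniformly integrable, so events of vanishing probability may be discarded. Where $c^2\to q_\tau$, it tends to zero.

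Where $c^2\to0$, we have $F_{\tau_k}(c^2)\ge a_0$ and $a_1\le\sigma_k^2\le a_2$, for positive constants independent of $L$. Choose $L\ge\max(1,a_2/a_0)$. Then (10) is at least
$$a_0\frac{\zeta}{1+\zeta}+\frac{a_1}{L(1+\zeta)^2},$$
which is bounded away from zero on $\zeta\ge0$. Since the expectation of (10) tends to zero, so does the mass near $c^2=0$. ∎

**Remark 2.** The rate $\eta=1/(3\operatorname{tr}A)$ suggested in [1] corresponds to $\tau=1/3$. For large $n$ it meets the step-size conditions of the DDT analysis there. Yet even without drift, the limiting SDT error is $\min\{1,\lambda/(5\gamma)\}$. For $\lambda\ge5/6$ this is no better than guessing.

We now turn to arbitrary trackers, with $\delta>0$. By conditioning on the seed we may assume that the tracker is deterministic. Set
$$\alpha=\frac{S+n}{n^2},\qquad b=\lceil n\alpha^{1/3}\rceil,\qquad \Delta=\frac bn.$$
Then
$$S\le\Delta b^2,\qquad n^{-1/3}\le\Delta\le2\alpha^{1/3}.\tag{11}$$
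We assume $\Delta\le1/4$, since otherwise Theorem 2 below holds by enlarging its constant.

Divide time into blocks of length $b$. For block $j$, let $X$ be the $b\times n$ matrix of inputs $x(k)$ with $jb\le k<(j+1)b$, and abbreviate
$$M=M(jb),\quad M'=M((j+1)b),\quad \xi=\xi((j+1)b),\quad \phi=\xi/\|\xi\|.$$
For $s>0$, introduce $Y=\sqrt s\,\xi+Z$, where $Z\sim N(0,I_n)$ is independent of everything else. The tracker never sees $Y$. Define
$$\mathcal F=(M,Y),\qquad m=E[\xi\mid\mathcal F],\qquad q=q_j(s)=\frac{E\|m\|^2}{n}.$$
The function $q_j$ is nondecreasing and takes values in $(0,1)$. Finally, let
$$\varepsilon=\varepsilon_j(s)=q_j(s+\sqrt\Delta)-q_j(s)+\Delta^{1/4},$$
$$\Psi_j=I\big(\xi(jb);M(jb)\ \big|\ \sqrt s\,\xi(jb)+Z\big),$$
where $I$ denotes mutual information. The next lemma bounds the information lost to drift.

**Lemma 3.**
$$\Psi_j-I(\xi;M\mid Y)\ge\delta b\Big(\frac q{1-q}-3s\Big).$$

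*Proof.* See the Appendix.

When $\varepsilon$ is small, one block does not reveal any low-dimensional subspace containing much of the residual $\xi-m$. We write $\Pi_V$ for orthogonal projection onto $V$.

**Lemma 4.** Let $V$ be a subspace of dimension at most $b$, determined by $(\mathcal F,X)$ and independent randomness. Then
$$E\|\Pi_V(\xi-m)\|^2\le Cn\varepsilon.$$

*Proof.* See the Appendix.

The memory limit enters through the following general inequality, in which $\mathrm{KL}$ is relative entropy.

**Lemma 5.** Let $(\theta,U)$ be a random pair, and let $W$ be a function of $U$ with at most $2^S$ values. Let $Q_\theta$ be probability laws with positive densities $L_\theta$ relative to a probability law $Q_0$. Suppose that $E\,\mathrm{KL}(P_{U|\theta}\|Q_0)$ and $\rho=E\,\mathrm{KL}(P_{U|\theta}\|Q_\theta)$ are finite. Given $U$, draw $\theta_1,\dots,\theta_r$ independently from the conditional law of $\theta$. Then
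$$I(\theta;W)\le\rho+\frac1r\Big(S\log2+E\log\int\prod_{i=1}^rL_{\theta_i}\,dQ_0\Big).$$

*Proof.* See the Appendix.

Lemmas 4 and 5 give the sharp bound on the gain. Put
$$h(q)=\frac{\gamma^2q(1-q)}{1-\gamma q}=\lambda+\gamma q-\frac{\lambda}{1-\gamma q}.$$
This function is concave and Lipschitz on $[0,1]$.

**Lemma 6.**
$$I(\xi;M'\mid\mathcal F)\le b\big(\tfrac12h(q)+C\varepsilon\big).$$

*Proof.* See the Appendix.

**Theorem 2.** In model (1)–(2), let $0<\lambda<1$ and $\delta>0$. There is a constant $C=C(\lambda,\delta)$ such that, for all $n\ge2$ and $K\ge n$, every $S$-bit tracker satisfies
$$R_K\ge R_*-C\Big(\frac{S+n}{n^2}\Big)^{1/24}.$$

*Proof.* The chain rule gives $\Psi_{j+1}\le I(\xi;M\mid Y)+I(\xi;M'\mid\mathcal F)$. By Lemmas 3 and 6,
$$\Psi_{j+1}-\Psi_j\le b\big[G(q_j(s))+C\varepsilon_j(s)+Cs\big],\tag{12}$$
where
$$G(q)=\frac{h(q)}2-\frac{\delta q}{1-q}=\frac q{1-q}\Big[\frac{\gamma^2(1-q)^2}{2(1-\gamma q)}-\delta\Big].$$
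The last bracket decreases in $q$. By (8), the largest zero of $G$ in $[0,1)$ is $q_*=1-R_*$, and $G'(q_*)\le0$. Since $G''\le-2\delta$,
$$G(q)\le-\delta(q-q_*)^2\qquad\text{for }q_*\le q<1.\tag{13}$$

Average (12) over $0\le j<\lfloor K/b\rfloor$ and over $s$ uniform on $(0,\Delta^{1/4})$, and denote this average by a bar. The left side has nonnegative average, because $\Psi_0=0$ and every $\Psi_j\ge0$. As $0\le q_j\le1$,
$$\int_0^{\Delta^{1/4}}\big[q_j(s+\sqrt\Delta)-q_j(s)\big]\,ds\le\sqrt\Delta,$$
so $\bar\varepsilon\le2\Delta^{1/4}$. Concavity of $G$ now gives $G(\bar q)\ge-C\Delta^{1/4}$. By (13),
$$\bar q\le q_*+C\Delta^{1/8}.\tag{14}$$

For $k$ in block $j$, the output $u=u(k)$ is a function of $(M,X)$. Write
$$u^T\phi(k)=\frac{u^Tm}{\sqrt n}+\frac{u^T(\xi-m)}{\sqrt n}+u^T\Big(\phi(k)-\frac{\xi}{\sqrt n}\Big).$$
The first term has second moment at most $q$. The second has second moment at most $C\varepsilon$, by Lemma 4 with $V=\operatorname{span}(u)$. The third has second moment at most $C\Delta$, by (16) in the Appendix. Hence
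$$E(u(k)^T\phi(k))^2\le q_j(s)+C\sqrt{\varepsilon_j(s)}.$$
Average this inequality and use (14). An incomplete final block contributes at most $b/K\le\Delta$. Thus $1-R_K\le q_*+C\Delta^{1/8}$, and (11) finishes the proof. ∎

**Remark 3.** Theorems 1 and 2 show that $R_*$ is the optimal limiting error in $o(n^2)$ memory, and that rounded GM with $\eta=\tau_*/n$ attains it. Improving on $R_*$ by any fixed amount requires $\Omega(n^2)$ bits.

**Remark 4.** A good initial estimate does not change the long-run bound. If $M(0)$ may depend on $\xi(0)$, then $\Psi_0\le S\log2$. This term disappears from the average of (12) as $K\to\infty$.

## 4. Comparisons

We report no simulations. The following values are computed from (6) and (7) for $\lambda=0.2$, where the threshold is $\delta=0.32$.

| Drift $\delta$ | Best rate $\tau_*$ | Optimal error $R_*$ | GM error at $\tau=1/3$ |
|---|---|---|---|
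| 0.001 | 0.095 | 0.026 | 0.055 |
| 0.01 | 0.270 | 0.093 | 0.095 |
| 0.1 | 0.618 | 0.405 | 0.500 |
| 0.25 | 0.766 | 0.816 | 1 |

The rate suggested in [1] is nearly optimal at $\delta=0.01$. It adds unnecessary noise at slower drift and loses the eigenvector at $\delta=0.25$.

The second comparison is with an algorithm that stores a sliding window of samples and computes their minor eigenvector.

**Theorem 3.** In model (1)–(2), let $0<\lambda<1$ and $\gamma^2/2\le\delta\le3\gamma^2/5$. There is a tracker with $O(n^2)$ bits such that
$$\limsup_{n\to\infty}\limsup_{K\to\infty}R_K<1.$$

*Proof.* See the Appendix.

In this range $R_*=1$. The stream therefore carries enough information for tracking, but every subquadratic-memory tracker is asymptotically no better than guessing.

## 5. Conclusions

For a drifting minor direction in an otherwise white Gaussian stream, one GM neuron with a suitable constant rate has the smallest limiting time-averaged error of all subquadratic-memory algorithms. The error, the rate and the tracking threshold are explicit.

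The results do not cover general spectra, several components or non-Gaussian inputs. The proof of Lemma 6 uses the fact that the distinguished direction has reduced variance, so we make no claim for principal components. We also leave open the optimal error with unlimited memory.

## Appendix

**Proof of Lemma 1.** By (5), $p(k+1)=p/\Gamma$, where
$$\Gamma=(1+2\eta(p-y^2))^2+\eta^2y^2\|x_\perp\|^2.$$
This is positive almost surely. The increment of $\log(1+p)$ is
$$J=\log\frac{1+p/\Gamma}{1+p}\le\max(0,-\log\Gamma).$$
Condition on $w(k)$ and $\xi(k)$. Then $x$ is Gaussian with covariance between $\lambda I$ and $I$.

The event $|y|>\log n$ has probability smaller than every power of $1/n$. On it we use $\Gamma\ge\eta^2y^2\|x_\perp\|^2$. The logarithm of this lower bound has second moment $O(\log^2n)$, so by Cauchy–Schwarz the event contributes at most $C/n$ to $EJ$.

If $|y|\le\log n$, then $\Gamma\ge(1-2\eta y^2)^2$, and so $J\le C\eta y^2$. If also $p>\sqrt n$, then $\Gamma\ge1+\eta\sqrt n$, and so $J\le-n^{-1/2}/C$. Consequently,
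$$EJ\le\frac Cn-\frac{\Pr(p>\sqrt n)}{C\sqrt n}.$$
Sum over $k<K$ and use $\log(1+p(K))\ge0$. ∎

**Proof of Lemma 2.** Let $g=u(k+1)^T\nu(k)$. It is standard normal and independent of $(w(k),\xi(k),x(k))$. Consider the event on which $|y|$, $|\phi^Tx|$ and $|g|$ are at most $\log n$, while $\|x\|^2$ and $\|\xi\|^2$ lie within $\sqrt n\log n$ of $n$.

The complement of this event has probability smaller than every power of $1/n$, uniformly in $k$. All quantities whose expectations we take have polynomially bounded second moments, so the complement contributes $o(1)$.

Let $\tilde O$ suppress powers of $\log n$. On the event, (5) gives
$$u(k+1)=\frac{u-\eta'yx_\perp}{\sqrt{1+\eta'^2y^2\|x_\perp\|^2}},\qquad \eta'=\frac{\tau_k}{n}\big(1+\tilde O(n^{-1})\big).$$
Rounding changes this by $O(n^{-4})$. Using (1), we obtain
$$z(k+1)-z=\frac Dn+\tilde O\big(|z|n^{-3/2}+n^{-2}\big),\tag{15}$$
where
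$$D=-\tau_ky\,\frac{x_\perp^T\xi}{\sqrt n}-\Big(\frac{\tau_k^2y^2}2+\delta\Big)z+\sqrt{2\delta}\,g.$$

Conditionally on $w(k)$ and $\xi(k)$,
$$Ey^2=1-\gamma c^2,\qquad E[y\,x_\perp^T\phi]=-\gamma c(1-c^2).$$
So $D$ has conditional mean $zF_{\tau_k}(c^2)$. Let $\sigma_k^2$ be its conditional second moment. The upper bound on $\sigma_k^2$ is immediate. For the lower bound, condition also on $y$. The covariance of $x_\perp$ is then at least $\lambda I$ on $u^\perp$, and $Ey^2\ge\lambda$.

For both kinds of test function and $|z|\le2$, we have
$$|f'|(|z|+n^{-1/2})=O(1),\qquad f''=O(n),\qquad f'''=O(n^{3/2}).$$
Insert (15) into the second-order Taylor expansion of $f$. After multiplication by $n$, the total error is $\tilde O(n^{-1/2})$. This proves (9). ∎

**Proof of Lemma 3.** Write $\xi_0=\xi(jb)$, $a=e^{-\delta\Delta}$ and $d=1-a^2$. Then $\xi=a\xi_0+\sqrt d\,\nu$, with $\nu$ standard Gaussian and independent of $(M,\xi_0)$. With $Y_0=\sqrt s\,\xi_0+Z$,
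$$\Psi_j-I(\xi;M\mid Y)=I(\xi_0;M\mid\xi)-\big[I(Y_0;M)-I(Y;M)\big].$$

We bound the bracket first. Up to scaling, $Y$ is a Gaussian observation of $\xi_0$ with signal-to-noise ratio $s'\le s$, where $(1+s)/(1+s')=1+sd$. For any ratio $t$,
$$I(\sqrt t\,\xi_0+Z;M)=\tfrac n2\log(1+t)-I(\xi_0;\sqrt t\,\xi_0+Z\mid M),$$
and the last mutual information is nondecreasing in $t$. So the bracket is at most $\frac n2\log(1+sd)\le s\delta b$.

Next let
$$\chi=\xi_0-a\xi=\frac da\,\xi-\frac{\sqrt d}{a}\,\nu.$$
This vector is $N(0,dI)$ and independent of $(\xi,Z)$. Any law with mean $\mu$ has relative entropy at least $\|\mu\|^2/(2d)$ with respect to $N(0,dI)$. With Cauchy–Schwarz, this gives
$$I(\xi_0;M\mid\xi)=I(\chi;M,\xi,Z)\ge\frac{E\|E[\chi\mid M,\xi,Z]\|^2}{2d}\ge\frac{\big(E\chi^T(m-q\xi)\big)^2}{2d\,E\|m-q\xi\|^2}.$$

Since $E\xi^Tm=nq$, we have $E\|m-q\xi\|^2=nq(1-q)$. Also $EY^Tm=EY^T\xi=n\sqrt s$, so $EZ^Tm=n\sqrt s(1-q)$. The vector $\nu-\sqrt{sd}\,Z$ is independent of $(M,Y)$, and hence $E\nu^Tm=ns\sqrt d\,(1-q)$. Using $E\chi^T\xi=0$, we find
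$$E\chi^T(m-q\xi)=\frac{nd}{a}\big(q-s(1-q)\big).$$
Finally, $nd/(2a^2)\ge\delta b$, so
$$I(\xi_0;M\mid\xi)\ge\delta b\,\frac{(q-s(1-q))^2}{q(1-q)}\ge\delta b\Big(\frac q{1-q}-2s\Big).$$
Subtracting the bound on the bracket proves the lemma. ∎

**Estimates for one block.** By (1) and (11), for $k$ in the block,
$$E\|\phi-\xi/\sqrt n\|^2\le2/n,\qquad E\|\phi(k)-\phi\|^2\le C\Delta.\tag{16}$$
Let $Q_\xi$ be the *frozen law* of $X$, with independent rows $N(0,I-\gamma\phi\phi^T)$. Let $Q_0$ be the law with independent standard Gaussian entries. For one row,
$$\mathrm{KL}\big(N(0,A(k))\,\|\,N(0,I)\big)=\tfrac12(-\gamma-\log\lambda),$$
$$\mathrm{KL}\big(N(0,A(k))\,\|\,N(0,I-\gamma\phi\phi^T)\big)=\frac{\gamma^2}{2\lambda}\big(1-(\phi^T\phi(k))^2\big).$$
Given the whole path, $X$ is independent of $\mathcal F$. Convexity of relative entropy therefore yields
$$E\,\mathrm{KL}(P_{X|\xi,\mathcal F}\|Q_0)\le Cb,\qquad E\,\mathrm{KL}(P_{X|\xi,\mathcal F}\|Q_\xi)\le Cb\Delta.\tag{17}$$
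In particular, $I(\xi;X\mid\mathcal F)\le Cb$.

**Proof of Lemma 4.** Enlarge $V$ to have dimension $b$. Put $\sigma=\sqrt\Delta$ and $Y'=\sqrt\sigma\,\xi+Z'$, with fresh standard Gaussian noise $Z'$.

The I-MMSE identity [23] states that the derivative of the information in a Gaussian channel, with respect to its signal-to-noise ratio, is half the minimum mean square error. The ratios of independent observations add, so
$$I(\xi;Y'\mid\mathcal F)=\frac n2\int_0^\sigma\big(1-q_j(s+t)\big)\,dt\ge\frac{n\sigma}2\big(1-q_j(s+\sigma)\big).$$

On the other hand, $I(\xi;V\mid\mathcal F)\le Cb$ by (17). Hence
$$I(\xi;Y'\mid\mathcal F)\le Cb+I(\xi;Y'\mid\mathcal F,V).$$
The last term is at most the expected relative entropy of $N(\sqrt\sigma\,\xi,I)$ with respect to $N\big(\sqrt\sigma\,m,\ I+(\sigma n/b)\Pi_V\big)$. Write $H=E\|\Pi_V(\xi-m)\|^2$. Since $H\le n$ and $E\|\xi-m\|^2=n(1-q)$, this expectation is at most
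$$\frac\sigma2\big(n(1-q)-H\big)+\frac b2\log\Big(1+\frac{\sigma n}b\Big).$$
Comparing the upper and lower bounds gives
$$\frac Hn\le q_j(s+\sigma)-q_j(s)+\sqrt\Delta\,\big(C+\log(1+\Delta^{-1/2})\big)\le C\varepsilon.\qquad∎$$

**Proof of Lemma 5.** Let $\Theta=(\theta_1,\dots,\theta_r)$. The $\theta_i$ are independent given $U$, and each $(\theta_i,U)$ has the law of $(\theta,U)$. Therefore
$$I(\Theta;U)\le S\log2+\sum_iI(\theta_i;U\mid W)=S\log2+r\big[I(\theta;U)-I(\theta;W)\big].\tag{18}$$
Put $\ell=E\log L_\theta(U)$ and $D_0=\mathrm{KL}(P_U\|Q_0)$, both of which are finite. Then
$$I(\theta;U)=\rho+\ell-D_0.$$
Apply the inequality $\mathrm{KL}(P\|Q_0)\ge\int f\,dP-\log\int e^f\,dQ_0$ with $P=P_{U|\Theta}$ and $f=\sum_i\log L_{\theta_i}$. This gives
$$I(\Theta;U)=E\,\mathrm{KL}(P_{U|\Theta}\|Q_0)-D_0\ge r\ell-E\log\int\prod_iL_{\theta_i}\,dQ_0-D_0.$$
Substitute both relations into (18). The terms in $\ell$ cancel, and the remaining term $-(r-1)D_0$ is nonpositive. ∎

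**Proof of Lemma 6.** We separate the Hebbian statistic from the rest of the block.

Let $v=m/\|m\|$, or a fixed unit vector if $m=0$. Put
$$y=Xv,\qquad X_\perp=X-yv^T,\qquad t=X_\perp^Ty/\|y\|,\qquad T=(y,t).$$
Complete $y/\|y\|$ to an orthonormal basis of $\mathbb R^b$, measurably in $y$. In this basis, the first row of $X_\perp$ is $t^T$. Call the other $b-1$ rows $U$. Given $\mathcal F$, the pair $(T,U)$ is equivalent to $X$.

Write $c=v^T\phi$ and $\phi_\perp=\phi-cv$, and define
$$\mu=-\frac{\gamma c}{1-\gamma c^2}\,\phi_\perp,\qquad \psi=\sqrt{\frac{\gamma}{1-\gamma c^2}}\ \phi_\perp.$$
Note that $\|\psi\|^2\le\gamma$. Under the frozen law, Gaussian conditioning gives the following, where $t$ and the rows of $U$ lie in $v^\perp$:

- $y\sim N(0,(1-\gamma c^2)I_b)$.
- Given $y$, $t\sim N(\|y\|\mu,\ I-\psi\psi^T)$.
- The rows of $U$ are independent $N(0,I-\psi\psi^T)$ vectors, independent of $T$.

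By the chain rule, the second relative entropy in (17) splits into a part $\rho_1$ for $T$ and a part $\rho_2$ for $U$ given $T$. Thus $\rho_1+\rho_2\le Cb\Delta$. We bound the two terms in
$$I(\xi;M'\mid\mathcal F)\le I(\xi;T\mid\mathcal F)+I(\xi;M'\mid\mathcal F,T).\tag{19}$$

*The first term.* Choose a reference law $Q'$ for $T$ as follows. The vector $y$ is a uniform mixture of the laws $N(0,(\lambda+i\gamma/n)I_b)$ for $0\le i\le n$. The vector $t$ is an independent standard Gaussian in $v^\perp$.

Retain only the mixture component whose variance is the smallest one at least $1-\gamma c^2$. Since $(I-\psi\psi^T)^{-1}\succeq I$ and $\det(I-\psi\psi^T)\ge\lambda$, the frozen law of $T$ satisfies
$$\log\frac{dQ_\xi}{dQ'}(T)\le C\log n+\sum_k\Big[(v^Tx(k))(\mu^Tx(k))-\tfrac12(v^Tx(k))^2\|\mu\|^2\Big].$$
Under the frozen law, each summand has mean
$$\tfrac12(1-\gamma c^2)\|\mu\|^2=\tfrac12h(c^2).$$
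Under the true law, given the path and $\mathcal F$, its mean differs from this by at most $C\|\phi(k)-\phi\|$. Mutual information is at most the expected relative entropy with respect to $Q'$. So, by (16),
$$I(\xi;T\mid\mathcal F)\le\rho_1+C\log n+Cb\sqrt\Delta+\tfrac b2Eh(c^2).$$

Now $E(v^T\xi)^2=nq+E(v^T(\xi-m))^2$. Lemma 4 and (16) give $|Ec^2-q|\le C\varepsilon$. As $h$ is concave and Lipschitz, and $\log n\le Cb\Delta$ by (11),
$$I(\xi;T\mid\mathcal F)\le b\big(\tfrac12h(q)+C\varepsilon\big).\tag{20}$$

*The second term.* Given $(\mathcal F,T)$, the state $M'$ is a function of $U$. Apply Lemma 5 conditionally, with $r=b$, the frozen laws of $U$, and the standard Gaussian reference law. Its finiteness conditions follow from (17). The copies $\xi_1,\dots,\xi_b$ are drawn from the law of $\xi$ given $(\mathcal F,X)$. Let $\psi_i$ be the corresponding vectors, and let $V_i=\operatorname{span}(\psi_1,\dots,\psi_{i-1})$.

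For one row, the integral in Lemma 5 equals
$$\prod_i(1-\|\psi_i\|^2)^{-1/2}\ \det\Big(I+\sum_i\frac{\psi_i\psi_i^T}{1-\|\psi_i\|^2}\Big)^{-1/2}.\tag{21}$$
Add the rank-one terms in order. Before the $i$th is added, the matrix is positive definite and acts as the identity on $V_i^\perp$. By the matrix determinant lemma, that term multiplies the determinant by at least
$$1+\frac{\|\psi_i\|^2-\|\Pi_{V_i}\psi_i\|^2}{1-\|\psi_i\|^2}=\frac{1-\|\Pi_{V_i}\psi_i\|^2}{1-\|\psi_i\|^2}.$$
Hence the logarithm of (21) is at most
$$-\frac12\sum_i\log\big(1-\|\Pi_{V_i}\psi_i\|^2\big)\le\frac1{2\lambda}\sum_i\|\Pi_{V_i}\psi_i\|^2.$$

Given $(\mathcal F,X)$, the pairs $(\xi_i,V_i)$ and $(\xi,V_i)$ have the same law. Also $V_i\subset v^\perp$, so $\Pi_{V_i}m=0$. By (16) and Lemma 4,
$$E\|\Pi_{V_i}\psi_i\|^2\le CE\|\Pi_{V_i}\phi\|^2\le\frac Cn E\|\Pi_{V_i}(\xi-m)\|^2+\frac Cn\le C\varepsilon.$$
There are $b-1$ independent rows. Lemma 5 and (11) therefore give
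$$I(\xi;M'\mid\mathcal F,T)\le\rho_2+\frac{S\log2}{b}+Cb\varepsilon\le Cb\varepsilon.$$
Together with (19) and (20), this proves the lemma. ∎

**Proof of Theorem 3.** We use the following known facts about spiked sample covariances [24,25,26]. Take $N$ independent Gaussian samples with covariance $I-\sum_{i\le r}\theta_iv_iv_i^T$, where the $v_i$ are orthonormal. Let $r$ and the $\theta_i$ be fixed, and suppose that
$$n/N\to\beta\in(0,1),\qquad 1>\theta_1>\sqrt\beta>\theta_2\ge\dots\ge\theta_r\ge0.$$
Then, in probability, the gap between the two smallest sample eigenvalues tends to $(\theta_1-\sqrt\beta)^2/\theta_1$. The minor sample eigenvector $u$ satisfies
$$(u^Tv_1)^2\to\frac{1-\beta/\theta_1^2}{1-\beta/\theta_1},\qquad u^Tv_i\to0\quad(i\ge2).\tag{22}$$

*The tracker.* Let $N=\lfloor2n/\delta\rfloor$, so that $\beta=\delta/2$ and $0.5\gamma\le\sqrt\beta<0.55\gamma$. Store the last $N$ samples, rounding each coordinate independently and without bias to a multiple of a small constant $\epsilon$. Replace a sample by zero if its squared norm exceeds $2n$, which has exponentially small probability. Each stored sample is a lattice point in a ball of radius $O(\sqrt n)$, so it takes $O(n)$ bits. Output the minor eigenvector of the stored sample covariance.

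*A piecewise constant path.* Fix $k\ge N$ and split the window into $r$ nearly equal consecutive groups. Let $\phi_i$ be the eigenvector just after group $i$, so that $\phi_r=\phi(k)$. Let $\bar X$ be the unrounded data matrix generated from the same underlying standard Gaussian vectors, but using $\phi_i$ throughout group $i$. Its average covariance is
$$\bar A=I-\frac\gamma r\sum_i\phi_i\phi_i^T.$$

By (1), $\phi_i^T\phi_l\to e^{-2|i-l|/r}$ in probability. The limiting spikes $\theta_i$ of $\bar A$ are thus the eigenvalues of the matrix $(\gamma/r)[e^{-2|i-l|/r}]$, and they sum to $\gamma$. The Rayleigh quotient of the all-ones vector tends to $\gamma(1+e^{-2})/2>0.56\gamma$ as $r\to\infty$. So, for every sufficiently large fixed $r$,
$$\theta_1\ge0.56\gamma,\qquad \theta_2\le0.44\gamma.$$
By the Perron–Frobenius theorem, the minor eigenvector $v_1$ of $\bar A$ is, with probability tending to one, a positive combination of the $\phi_i$. Its coefficients sum to at least 1, so $v_1^T\phi(k)\ge e^{-2}-o(1)$.

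Condition on the $\phi_i$. In coordinates adapted to their span, $\bar X=[X_1,X_2]$, where $X_1$ has $r$ columns and $X_2$ is an independent standard Gaussian matrix. By the law of large numbers, $X_1^TX_1/N$ differs by $o(1)$ from the restriction of $\bar A$ to this span. The same holds for the corresponding block $X_1'$ of an independent sample from $N(0,\bar A)$.

Hence there is an orthogonal matrix $O$, depending only on $X_1$ and $X_1'$, with $\|OX_1-X_1'\|=o(\sqrt N)$ in probability. Multiplication by $O$ leaves $\bar X^T\bar X$ unchanged, and $OX_2$ is again standard Gaussian and independent of $X_1'$. So the stated gap limit and (22) apply to $\bar X$. Since $\phi(k)$ lies in the span of the $v_i$, both the gap and $(u^T\phi(k))^2$ exceed positive constants independent of $r$, with probability tending to one.

*The actual data.* The true data matrix $X$ satisfies $E\|X-\bar X\|_F^2\le CN/r$ for large $n$. Given $X$, the rounding errors are independent, centered and bounded by $\epsilon$. Their matrix therefore has norm at most $C\epsilon\sqrt N$ with probability tending to one [27, Theorem 4.4.5]. Also $\|\bar X\|\le C\sqrt N$ with probability tending to one.

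Choose $r$ large and $\epsilon$ small. With probability at least $1/2$, the stored covariance is then within an arbitrarily small fraction of the spectral gap of $\bar X^T\bar X/N$. By the Davis–Kahan inequality, its minor eigenvector keeps at least half the overlap. Thus $E(u(k)^T\phi(k))^2$ is bounded below by a positive constant, uniformly for $k\ge N$ and large $n$. ∎
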